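\documentclass{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\TLS}{\mathrm{TLS}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{remark}[theorem]{Remark}

\title{A shifted Gauss--Newton iteration for Total Least Squares
problems with a gap-free superlinear rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gauss--Newton iteration of Fasino and Fazzi for the Total Least Squares
problem $Ax\approx b$ converges linearly, with a ratio that tends to one as the
two smallest singular values of $C=(A\mid b)$ approach each other. We equip it
with adaptive shifts. Suppose that $C$ has full column rank, that a solution
exists, and that the solution of least norm satisfies
$1+\|x_\TLS\|^2\le \ee^L(1+\|x_\LS\|^2)$ with $L\ge1$. In exact arithmetic,
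$k\ge L$ attempted shifted solves bring the relative excess of the squared backward
error below $(K(L/k)\sqrt{1+\log(k/L)})^k$, where $K$ is an absolute constant.
Convergence is eventually cubic, and $L$ need not be known. In large dimension
the bound is optimal, up to the value of $K$, among deterministic methods that
access $C^TC$ by products, solves with real shifts and definiteness tests.
\end{abstract}

\section{Introduction}

Consider an overdetermined system $Ax\approx b$ with $A\in\R^{m\times n}$,
$b\in\R^m$ and $m>n$. When the matrix is as uncertain as the right-hand side,
it is natural to correct both. This leads to the Total Least Squares (TLS)
problem \cite{GVL,VHV}.

\begin{definition}[TLS problem}
A vector $x$ is a \emph{solution of the TLS problem} with data $A$ and $b$ if
$(A+\Delta A)x=b+\Delta b$, where $(\Delta A\mid\Delta b)$ has least Frobenius
norm among all corrections that make the system consistent.
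\end{definition}

We write $\sigma_1\ge\dots\ge\sigma_{n+1}$ for the singular values of
$C=(A\mid b)$, and $x_\LS$ for the ordinary least squares solution. Norms are
Euclidean and logarithms are natural. We put
$$
   M=C^TC,\qquad \lambda=\sigma_{n+1}^2,\qquad
   f(x)=\frac{Ax-b}{\sqrt{1+x^Tx}},\qquad \eta(x)=\|f(x)\| .
$$
The number $\eta(x)$ is the backward error of $x$. Its infimum is
$\sigma_{n+1}$, and its minimizers are the TLS solutions \cite{FF,GVL}.
\emph{We assume throughout that $C$ has full column rank, that a TLS solution
exists, and that arithmetic is exact.} The solution of least norm is denoted by
$x_\TLS$. The problem is \emph{well posed} if there is no other solution, and in
that case $\sigma_n>\sigma_{n+1}$.

Fasino and Fazzi minimize $\|f(x)\|$ by the Gauss--Newton method, with starting
point $x_\LS$ and a particular step length. Their main result is the following.

\begin{theorem}[Fasino and Fazzi \cite{FF}]\label{thm:FF}
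For a well posed problem, the iterates of that method satisfy
$\eta(x_k)-\sigma_{n+1}=O((\sigma_{n+1}/\sigma_n)^{4k})$, and both
$\|x_k-x_\TLS\|$ and $\|f(x_k)-f(x_\TLS)\|$ are
$O((\sigma_{n+1}/\sigma_n)^{2k})$.
\end{theorem}

Two parameters will describe a problem. We let $L\ge1$ and $\delta\in(0,1]$ be
any numbers such that
\begin{gather}
   1+\|x_\TLS\|^2\le \ee^{L}\,(1+\|x_\LS\|^2), \label{eq:L}\\
   \text{$M$ has no eigenvalue in the open interval $(\lambda,(1+\delta)\lambda)$.}
   \label{eq:delta}
\end{gather}
For a well posed problem one can take
$\delta=\min\{1,\sigma_n^2/\sigma_{n+1}^2-1\}$. When this gap is small,
Theorem~\ref{thm:FF} asks for a number of steps of order
$\delta^{-1}\log(1/\varepsilon)$ to reach accuracy $\varepsilon$.

Faster methods are known. Chebyshev and Lanczos acceleration of inverse
iteration replace $\delta^{-1}$ by $\delta^{-1/2}$, see \cite{Parlett,VHV}.
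Bj\"orck, Heggernes and Matstoms \cite{BHM} use Rayleigh quotient iteration, of
which Oktay and Carson \cite{OC} give a mixed precision version. That iteration
is locally cubic, but it can be attracted by the wrong singular vector;
safeguards are studied in \cite{Szyld}. Kamm and Nagy \cite{KN} obtain global
convergence by coupling Newton's method with bisection, which gains one bit per
factorization until the local phase begins. For the symmetric eigenproblem,
Garber et al.\ \cite{Garber} prove gap-free bounds for shifted inverse iteration
with inexact solves, using shifts that approach the eigenvalue geometrically.
Randomized methods reduce the cost of handling a tall matrix \cite{Diao,EPN};
the recent method of Epperly, Park and Nakatsukasa \cite{EPN} is proved to
converge geometrically under a gap condition. To our knowledge, none of these
iterations has a superlinear error bound that is independent of the gap and of
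the dimension.

In this paper we prove such a bound for a shifted version of the iteration in
\cite{FF}, and we show that it is best possible in a natural model. Define
$$
   R_L(k)=\frac{L}{k}\sqrt{1+\log\frac kL},\qquad k\ge L .
$$
A \emph{trial} consists of testing whether a matrix $M-zI$ is positive definite
and, if it is, solving one linear system with it. After $k\ge L$ trials our
method satisfies
$$
   \eta(x_k)^2/\sigma_{n+1}^2-1\le (K_1R_L(k))^k ,
$$
with an absolute constant $K_1$. For fixed $L$, accuracy $\varepsilon$ is
therefore reached within
$(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ trials as
$\varepsilon\to0$, whatever the singular values are. The iterates converge to
$x_\TLS$ with R-order at least three, also when the solution is not unique, and
we bound the time at which the cubic phase begins (Theorem~\ref{thm:main}).

Conversely, let $n$ be large compared with $k$. Then every deterministic method
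that makes $k$ queries to $M$, each a product or a solve with a real shift and a
definiteness test, has error at least $(K_2R_L(k))^k$ on some problem satisfying
\eqref{eq:L} (Theorem~\ref{thm:lower}). In particular, the square root of the
logarithm in $R_L(k)$ is intrinsic to this model.

Some ingredients are borrowed. The link between Gauss--Newton steps and inverse
iteration is from \cite{FF}, and the elementary inequalities for Rayleigh
quotients are classical \cite{Parlett}. Damping proportional to a residual norm
is familiar from Levenberg--Marquardt methods \cite{FY}. The extraction of a
superlinear rate from a bounded potential has precedents in the analysis of the
Newton--Dinkelbach method \cite{Radzik} and of quasi-Newton methods \cite{RN}.
The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin
\cite{NY}.

Section~2 introduces the shifted step and studies its cost and geometry.
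Section~3 gives the rule for the shifts and the two main theorems, and
Section~4 contains closing remarks. The construction behind the lower bound
concerns general symmetric matrices and is placed in Appendix~\ref{app}.

\section{Solving TLS problems by shifted Gauss--Newton steps}

\subsection{The shifted step}

Associate with $x\in\R^n$ the unit vector
$$
   y(x)=\frac{1}{\sqrt{1+x^Tx}}\begin{pmatrix}-x\\ 1\end{pmatrix}.
$$
This is a bijection onto the unit vectors with positive last entry. We have
$f(x)=-Cy(x)$ and $\eta(x)^2=y(x)^TMy(x)$.

If $z<\lambda$, then $M-zI$ has a Cholesky factor $(\tilde A\mid\tilde b)$. The
squared backward error for the data $\tilde A,\tilde b$ is $\eta(x)^2-z$, so
these data have the same TLS solutions as $A,b$. By \cite[Appendix~A]{FF}, a
Gauss--Newton step with the step length of that paper acts on $y=y(x)$ as a step
of inverse iteration. For the data $\tilde A,\tilde b$ it is the map
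$y\mapsto y_+$ given by
\begin{equation}\label{eq:step}
   (M-zI)\,y_+=\alpha y,\qquad \|y_+\|=1,\qquad \alpha>0 .
\end{equation}
We take \eqref{eq:step} as the definition of the \emph{step with shift $z$}.
The method of Theorem~\ref{thm:FF} always uses $z=0$. Since $\lambda$ is
unknown, a proposed shift must be tested. We say that it is \emph{accepted} if
$M-zI$ is positive definite, that is, if $z<\lambda$, and \emph{rejected}
otherwise.

\subsection{Computational cost}

The method in \cite{FF} needs one QR factorization, at a cost of $O(mn^2)$
operations, and then $O(mn)$ operations per step. For dense data, shifts do not
raise these orders. A bidiagonalization $C=PBQ^T$ costs $O(mn^2)$ operations. In
the coordinates $Q^Ty$ the matrix $M-zI$ is tridiagonal, so a trial costs $O(n)$,
and $x$ can be recovered at the end in $O(n^2)$ operations. For sparse or
structured data, where one avoids bidiagonalization, each trial needs its own
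factorization. A trial is then more expensive than an unshifted step, and the
number of trials determines the cost.

\subsection{Geometric properties}

Let $v=y(x_\TLS)$, let $e_{n+1}$ be the last canonical vector, and put
$\gamma=e_{n+1}^Tv=(1+\|x_\TLS\|^2)^{-1/2}$. Since $x_\TLS$ has least norm, $v$
has the largest last entry among the unit eigenvectors of $M$ for $\lambda$.
Hence $\gamma v$ is the orthogonal projection of $e_{n+1}$ onto that eigenspace.
We first locate the starting point.

\begin{lemma}\label{lem:start}
Let $y_0=y(x_\LS)$ and $\theta_0=\eta(x_\LS)^2$. Then $y_0$ is obtained from
$e_{n+1}$ by the step with shift $0$, and
$v^Ty_0\ge \ee^{-L/2}\theta_0/\lambda$. In particular,
$v^Ty_0\ge\ee^{-L/2}$ and $\theta_0\le\ee^{L/2}\lambda$.
\end{lemma}

\begin{proof}
The normal equations give $My_0=\alpha e_{n+1}$ for some $\alpha$. Multiplying
by $y_0^T$ we find $\alpha=\theta_0(1+\|x_\LS\|^2)^{1/2}>0$. Multiplying by
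$v^T$ we find $\lambda v^Ty_0=\alpha\gamma\ge\ee^{-L/2}\theta_0$. The last two
claims follow from $\theta_0\ge\lambda$ and $v^Ty_0\le1$.
\end{proof}

For a unit vector $y$ we write $\theta=y^TMy$ and $\rho=\|My-\theta y\|$, and we
use $\theta_+,\rho_+$ for the same quantities at $y_+$. If $v^Ty>0$, we define
the \emph{gain} of the step \eqref{eq:step} as
$$
   \Gamma=2\log\frac{v^Ty_+}{v^Ty} .
$$

\begin{lemma}\label{lem:step}
Let $y$ be a unit vector, $z<\lambda$, and $w=\theta-z$. Then
$\theta_+\le\theta$ and
\begin{equation}\label{eq:cubic}
   \theta_+-\lambda< w^3/(\delta\lambda)^2 .
\end{equation}
If $v^Ty>0$, then $v^Ty_+>0$ and
\begin{equation}\label{eq:gain1}
   \Gamma\ge\log\Big(1+\frac{\rho_+^2}{(\theta_+-z)^2}\Big).
\end{equation}
If moreover $\theta>\lambda$, then
\begin{equation}\label{eq:gain2}
   \Gamma\ge\frac{(\theta-\lambda)^2}{w(\theta-\lambda)+\rho^2} .
\end{equation}
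\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
$$
   1/\alpha=\|(M-zI)^{-1}y\|\ge y^T(M-zI)^{-1}y\ge 1/w .
$$
Therefore $\theta_+-z=\alpha\,y_+^Ty\le\alpha\le w$, which gives
$\theta_+\le\theta$. Put $Z=M-\lambda I$ and $t=\lambda-z>0$. The nonzero
eigenvalues of $Z$ are at least $\delta\lambda$, so
$$
   \theta_+-\lambda=\alpha^2\,y^TZ(Z+tI)^{-2}y
   \le w^2(\theta-\lambda)/(\delta\lambda)^2 .
$$
As $\theta-\lambda<w$, this proves \eqref{eq:cubic}.

Multiplication of \eqref{eq:step} by $v^T$ gives $t\,v^Ty_+=\alpha\,v^Ty$, whence
$\ee^\Gamma=\alpha^2/t^2$. Taking norms in \eqref{eq:step} gives
$\alpha^2=(\theta_+-z)^2+\rho_+^2$. Since $t\le\theta_+-z$, we obtain
\eqref{eq:gain1}. Finally,
$$
   1-\Gamma\le\ee^{-\Gamma}=t^2\,y^T(Z+tI)^{-2}y\le t\,y^T(Z+tI)^{-1}y
   =1-y^TZ(Z+tI)^{-1}y .
$$
Another use of the Cauchy--Schwarz inequality yields
$$
   (\theta-\lambda)^2=(y^TZy)^2\le
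   \big(y^TZ(Z+tI)^{-1}y\big)\big(y^TZ(Z+tI)y\big).
$$
The first factor is at most $\Gamma$. The second equals
$\rho^2+(\theta-\lambda)^2+t(\theta-\lambda)=\rho^2+w(\theta-\lambda)$, and
\eqref{eq:gain2} follows.
\end{proof}

Gains are nonnegative and their sum telescopes. By Lemma~\ref{lem:start}, every
sequence of steps with accepted shifts that starts from $y_0$ satisfies
\begin{equation}\label{eq:budget}
   \textstyle\sum\Gamma\le L .
\end{equation}
The next lemma shows that such a sequence always corresponds to points of
$\R^n$, and it bounds their forward error.

\begin{lemma}\label{lem:forward}
Let $y$ be obtained from $y_0$ by finitely many steps with accepted shifts. Let
$\ell$ be the last shift, with $\ell=0$ if no step is taken, and put
$\omega=(\theta-\ell)/\lambda$. Then $y=y(x)$ for some $x\in\R^n$, and
$$
   \|x-x_\TLS\|\le\|x_\TLS\|(1+\|x_\TLS\|^2)\frac{\omega}{\delta},\qquad
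   \|f(x)-f(x_\TLS)\|\le\sigma_1\|x_\TLS\|\frac{\omega}{\delta} .
$$
\end{lemma}

\begin{proof}
Let $\Pi$ be the product of the matrices $(\lambda-z)(M-zI)^{-1}$ over all
shifts used, including the shift $0$ of Lemma~\ref{lem:start}. Then $y$ is a
positive multiple of $\Pi e_{n+1}=\gamma v+u$, where $u=\Pi(e_{n+1}-\gamma v)$.
The vector $e_{n+1}-\gamma v$ is orthogonal to the eigenspace of $\lambda$ and
has norm $\sqrt{1-\gamma^2}=\gamma\|x_\TLS\|$. Every factor of $\Pi$ has norm
one, and on the complement of that eigenspace the last factor has norm at most
$(\lambda-\ell)/(\delta\lambda)\le\omega/\delta$. Hence
$$
   u\perp v,\qquad \|u\|\le\gamma\|x_\TLS\|\,\omega/\delta .
$$
Since $\Pi$ is positive definite, the number
$t=e_{n+1}^Tu=(e_{n+1}-\gamma v)^Tu$ satisfies
$0\le t\le\sqrt{1-\gamma^2}\,\|u\|$. Thus the last entry $\gamma^2+t$ of
$\Pi e_{n+1}$ is positive, $x$ is well defined, and
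$$
   \|x-x_\TLS\|=\Big\|\frac{\gamma v+u}{\gamma^2+t}-\frac v\gamma\Big\|
   =\frac{\sqrt{\|u\|^2+t^2/\gamma^2}}{\gamma^2+t}\le\frac{\|u\|}{\gamma^3} .
$$
This is the first bound. For the second one, note that $\|y-v\|$ does not exceed
the tangent $\|u\|/\gamma$ of the acute angle between $y$ and $v$, and that
$f(x)-f(x_\TLS)=C(v-y)$.
\end{proof}

\section{A superlinear variant}

\subsection{The algorithm}

If $\ell$ is the last accepted shift, then $\ell<\lambda\le\theta$. Our aim is to
shrink the length $d=\theta-\ell$ of this enclosure. An accepted shift
$z=\theta-qd$ multiplies $d$ by at most $q$.

The basic proposal is $z=\theta-s\rho$ with a small number $s$, that is,
$q=s\rho/d$. Both possible outcomes are controlled by \eqref{eq:budget}. By
\eqref{eq:gain1}, the ratio $\rho/d$ is small at most steps. By
\eqref{eq:gain2}, a rejection forces a gain of order $s^2$ at the next accepted
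shift, provided that this shift does not retreat too far. We balance the two
effects by computing $s$ from the mean progress per trial observed so far. These
are the \emph{ordinary passes} of the algorithm. When $d$ falls below half of a
current guess $g$ for the gap $\delta\lambda$, we switch to \emph{cubic passes},
whose shift is suggested by \eqref{eq:cubic}.

The procedure $\mathrm{Try}(z)$ performs one trial. If $z$ is rejected, it
changes nothing and fails. Otherwise it sets $w:=\theta-z$ and $\ell:=z$,
replaces $y$ by the vector $y_+$ in \eqref{eq:step}, and updates $\theta$ and
$\rho$.

\bigskip
\noindent\framebox[12.6cm][l]{
\begin{tabular}{ll}
\multicolumn{2}{l}{\bf Algorithm GN-TLS with adaptive shifts}\\
{\bf Input:} & $A$, $b$; tolerance $\varepsilon$\\
{\bf Output:} & $x$ such that $\eta(x)^2\le(1+\varepsilon)\sigma_{n+1}^2$
\end{tabular}}

\noindent\framebox[12.6cm][l]{
\begin{tabular}{l}
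Set $y:=y(x_\LS)$, compute $\theta$ and $\rho$, and set $\theta_0:=\theta$\\
Set $\ell:=0$, $j:=1$, $\Psi:=0$, $\nu:=0$\\
{\tt while} $\theta-\ell>\varepsilon\ell$\\
\hspace{6mm} Set $d:=\theta-\ell$ and $g:=\theta_0\exp(-\nu^2)$\\
\hspace{6mm} {\tt if} $d>g/2$ \quad (ordinary pass)\\
\hspace{12mm} Set $a:=1+\Psi/j$ and $s:=a^{1/4}\exp(-a/2)$\\
\hspace{12mm} Set $q:=\min\{1,\max\{s\rho/d,\,s^4\}\}$ and $i:=1$\\
\hspace{12mm} {\tt while} $\mathrm{Try}(\theta-qd)$ fails:
   set $q:=\min\{1,q/s^2\}$, $i:=i+1$\\
\hspace{12mm} Set $j:=j+i$ and $\Psi:=\Psi+\log(1/q)$\\
\hspace{6mm} {\tt else} \quad (cubic pass)\\
\hspace{12mm} {\tt if} $\mathrm{Try}(\max\{\ell,\,\theta-w^3/g^2\})$ fails:
   set $\nu:=\nu+1$\\
{\tt end}\\
Return the vector $x$ with $y(x)=y$
\end{tabular}}

\bigskip
Neither $L$ nor $\delta$ is used. The first pass is ordinary, so $w$ is defined
when it is needed. Since $s<1$, $q\ge s^4$, and the shift $\ell$ corresponding to
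$q=1$ is always accepted, an ordinary pass makes at most three trials, of which
exactly the last is accepted. All shifts are at least $\ell$. Hence $\ell$ never
decreases, while $\theta$ and $d$ never increase.

\subsection{Convergence}

For the analysis we take $\varepsilon=0$, so that the loop never stops. We begin
with the ordinary passes.

\begin{lemma}\label{lem:ordinary}
At the end of any pass at which $j\ge L$ we have
$$
   \theta-\ell\le\theta_0\,\big(1700\,\ee\,R_L(j)\big)^j .
$$
\end{lemma}

\begin{proof}
Let $G(a)=a^{-1/2}\ee^{-a}$ for $a\ge1$, so that $s^2=aG(a)$. This function is
convex and decreasing, and $G\le|G'|\le\frac32G$. Consider the potential
$$
   \Phi(j,\Psi)=j\,G(1+\Psi/j).
$$
As the perspective of a convex function, $\Phi$ is jointly convex. With
$a=1+\Psi/j$, its partial derivatives satisfy
\begin{equation}\label{eq:partials}
   \partial_\Psi\Phi=-|G'(a)|,\qquad
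   \partial_j\Phi=G(a)+(a-1)|G'(a)|\le a|G'(a)| .
\end{equation}
We shall prove that $\Phi\le1700L$ at all times.

Consider an ordinary pass with $i\le3$ trials and final value $q$. Put
$p=\log(1/q)$, so that $0\le p\le\log(1/s^4)=2a-\log a$. The values $\bar j$ and
$\bar a$ after the pass are given by
$$
   \bar j=j+i,\qquad \bar j\,\bar a=ja+i+p .
$$
We always have $a\le j$. Indeed, this holds initially, and it implies
$\bar j\,\bar a\le j^2+2j+i\le\bar j^{\,2}$. Consequently
$\bar a\ge ja/\bar j\ge\max\{a/4,\,a-3\}$, and so
$$
   |G'(\bar a)|\le\tfrac32\cdot2\,\ee^3G(a)\le61\,G(a).
$$
Moreover, $i\bar a-p=(j/\bar j)(ia+i^2/j-p)$. By convexity, the increment
$\Delta\Phi$ is at most the scalar product of $(i,p)$ with the gradient of $\Phi$
at the new point. Thus \eqref{eq:partials} gives
\begin{equation}\label{eq:increment}
   \Delta\Phi\le|G'(\bar a)|\,(i\bar a-p)\le61\,G(a)\max\{0,\ ia+i^2-p\} .
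\end{equation}
After the first pass, $\Phi\le4G(1)<2$. For each later ordinary pass we
distinguish three cases. The symbols $\theta,\rho,d$ refer to the beginning of
the pass.

\emph{Case 1: $i\ge2$.} Let $q_-$ be the last rejected value. Then
$\theta-\lambda\ge q_-d>0$ and $q\le q_-/s^2$. Also $q_-<1$, and therefore
$q_-\ge s\rho/d$. It follows that
$$
   \rho\le(\theta-\lambda)/s,\qquad qd\le(\theta-\lambda)/s^2 .
$$
By \eqref{eq:gain2} with $w=qd$, the step taken in this pass has gain
$\Gamma\ge s^2/2$. Since $ia+i^2\le12a$, inequality \eqref{eq:increment} yields
$\Delta\Phi\le732s^2\le1464\,\Gamma$.

\emph{Case 2: $i=1$ and $q=s^4$.} Here $p=2a-\log a\ge a+1$, so
$\Delta\Phi\le0$.

\emph{Case 3: $i=1$ and $q>s^4$.} Put $\zeta=\rho/d$. Then $q\le s\zeta$. From
$a+\log s=-\frac12\log G(a)$ we get
$$
   a+1-p\le\frac12\log\frac{\ee^2\zeta^2}{G(a)}
   \le\frac{\ee^2}{2G(a)}\log(1+\zeta^2),
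$$
where we used $\log(1+ct)\le c\log(1+t)$ for $c\ge1$ and $t\ge0$. The current
vector was produced by a step with shift $\ell$. By \eqref{eq:gain1}, the gain
$\Gamma_-$ of that step is at least $\log(1+\zeta^2)$. Hence
$\Delta\Phi\le226\,\Gamma_-$.

Every ordinary pass ends with a step, so each step occurs at most once in the
role of $\Gamma$ and at most once in the role of $\Gamma_-$. Cubic passes do not
change $\Phi$. By \eqref{eq:budget}, $\Phi\le2+1690L\le1700L$.

We have shown that $\ee^{-a}\le1700L\sqrt a/j$. If $a\le1+\log(j/L)$, the
right-hand side is at most $1700R_L(j)$. Otherwise
$\ee^{-a}\le L/j\le R_L(j)$. Finally, an ordinary pass multiplies $\theta-\ell$
by at most $q$, so
$\theta-\ell\le\theta_0\ee^{-\Psi}=\theta_0(\ee^{1-a})^j$.
\end{proof}

\begin{lemma}\label{lem:cubic}
A cubic pass with $g\le\delta\lambda$ is never rejected. Moreover, let
$\bar g>0$, and consider consecutive cubic passes in all of which $g\ge\bar g$
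and $d\le\bar g/2$. Once $r\ge1$ of them have been accepted, we have
$\theta-\ell\le\bar g\,2^{-3^{r-1}}$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:cubic}, applied to the last step taken, says that
$\theta-w^3/(\delta\lambda)^2<\lambda$. Together with $\ell<\lambda$ this proves
the first claim. An accepted cubic pass replaces $w$ by $\min\{d,w^3/g^2\}$. So
$w/\bar g\le1/2$ after the first acceptance, and each further acceptance replaces
$w/\bar g$ by at most its cube. Since steps do not increase $\theta$, we have
$\theta-\ell\le w$.
\end{proof}

Let $x_k$ and $\ell_k$ be the iterate and the value of $\ell$ after $k$ trials,
\emph{rejected trials included}. We measure the error by
$$
   \omega_k=\frac{\eta(x_k)^2-\ell_k}{\sigma_{n+1}^2} ,
$$
and we put $N_L(T)=T/\log(2T/L)$ for $T\ge L$. We can now state our main result.

\begin{theorem}\label{thm:main}
There are an absolute constant $K_1$ and a bounded function $\psi$ on
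$[1,\infty)$, with $\psi(t)\to1$ as $t\to\infty$, such that the following holds.
Suppose that $C$ has full column rank and that the TLS problem has a solution,
and let $L$ and $\delta$ be as in \eqref{eq:L} and \eqref{eq:delta}. Then the
sequences $\eta(x_k)$ and $\omega_k$ generated by Algorithm GN-TLS with adaptive
shifts are nonincreasing, and they have these properties.
\begin{enumerate}
\item For every $k\ge L$,
$$
   0\le\frac{\eta(x_k)^2}{\sigma_{n+1}^2}-1\le\omega_k\le
   \bigg(K_1\,\frac Lk\sqrt{1+\log\frac kL}\,\bigg)^{k}.
$$
\item If $T\ge L$ and $k\ge\psi(T/L)N_L(T)$, then $\omega_k\le\ee^{-T}$.
\item Let $D=L+\log(1/\delta)$. There is an index $k_0\le\psi(D/L)N_L(D)$ such
that
$$
   \omega_{k_0+r}\le\delta\,2^{-3^r},\qquad r=0,1,2,\ldots
$$
\item For every $k\ge0$,
$$
   \|x_k-x_\TLS\|\le\|x_\TLS\|(1+\|x_\TLS\|^2)\,\omega_k/\delta
$$
and $\|f(x_k)-f(x_\TLS)\|\le\sigma_1\|x_\TLS\|\,\omega_k/\delta$.
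\end{enumerate}
\end{theorem}

\begin{proof}
Monotonicity was noted above, and part 4 is Lemma~\ref{lem:forward}. All
constants implied by $O(\cdot)$ below are absolute.

\emph{Part 1.} The first two inequalities express
$\ell_k<\lambda\le\eta(x_k)^2$. Put $d_k=\lambda\omega_k$. Since
$\theta_0/\lambda\le\ee^{L/2}\le\ee^k$, it suffices to prove
\begin{equation}\label{eq:goal}
   d_k\le\theta_0\,\ee^{O(k)}R_L(k)^k .
\end{equation}
The function $R_L$ is decreasing, and $1/k\le L/k\le R_L(k)\le1$. As
$d_k\le\theta_0$, estimate \eqref{eq:goal} is clear when $k/L$ is below an
absolute constant. It is also clear when $d_k\le\theta_0k^{-k}$. We may therefore
assume that $k/L$ is large and that $d_k>\theta_0k^{-k}$.

Every cubic pass among the first $k$ trials then has
$g\ge2d_k>\theta_0k^{-k}$, that is, $\nu<\sqrt{k\log k}$. The cubic passes with
a given value of $\nu$ are consecutive, and at most one of them is rejected. By
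Lemma~\ref{lem:cubic} with $\bar g=g\le\theta_0$, only $O(\log k)$ of them are
accepted within the first $k$ trials. Hence these trials contain
$O(\sqrt k\log^{3/2}k)$ cubic passes.

Let $j$ be the value of the counter at the end of the last completed pass. An
incomplete pass accounts for at most two trials, so
$|k-j|=O(\sqrt k\log^{3/2}k)$. Since $k/L$ is large, $j\ge k/2\ge L$, and thus
$R_L(j)\le R_L(k/2)\le2R_L(k)$. Lemma~\ref{lem:ordinary} gives
$$
   d_k\le\theta_0\,\ee^{O(k)}R_L(k)^j
   \le\theta_0\,\ee^{O(k)}\,k^{|k-j|}\,R_L(k)^k .
$$
As $|k-j|\log k=O(k)$, this proves \eqref{eq:goal}.

\emph{Part 2.} Part 1 reads $\omega_k\le\exp(-L\varphi(k/L))$, where
$$
   \varphi(u)=u\log\frac{u}{K_1\sqrt{1+\log u}}\sim u\log u\qquad(u\to\infty).
$$
Let $\chi(t)$ be the least $u\ge1$ such that $\varphi\ge t$ on $[u,\infty)$. Then
$\chi$ is nondecreasing, $\chi(t)\sim t/\log t$, and
\begin{equation}\label{eq:invert}
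   \omega_k\le\ee^{-T}\qquad\text{whenever } k\ge L\chi(T/L).
\end{equation}
Part 2 follows with
$$
   \psi(t)=\big(\chi(t+4\sqrt t)+\sqrt t+3\big)\frac{\log(2t)}{t},
$$
which is bounded and tends to one.

\emph{Part 3.} Let $\nu_*$ be the least integer $\nu\ge0$ with
$\theta_0\exp(-\nu^2)\le\delta\lambda$, and let $g_*=\theta_0\exp(-\nu_*^2)$.
Lemma~\ref{lem:start} gives $\nu_*\le\sqrt D+1$. We also have
$g_*\ge\delta\lambda\,\ee^{-2\nu_*}$, by minimality if $\nu_*\ge1$ and because
$\theta_0\ge\lambda$ if $\nu_*=0$. By Lemma~\ref{lem:cubic} the counter $\nu$
never exceeds $\nu_*$. Hence $g\ge g_*$ throughout, and at most $\nu_*$ cubic
passes are rejected.

Let $k_1$ be the first index with $d_{k_1}\le g_*/2$. Trial $k_1$ is accepted, so
it ends a pass. Since
$$
   \log(2\lambda/g_*)\le\log(1/\delta)+2\nu_*+\log2\le D+4\sqrt D ,
$$
we infer from \eqref{eq:invert} that $k_1\le L\chi(t+4\sqrt t)+1$, where
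$t=D/L$. All later passes are cubic. Put $k_0=k_1+\nu_*+1$. At least $r+1$ of the
trials $k_1+1,\ldots,k_0+r$ are accepted, so Lemma~\ref{lem:cubic} with
$\bar g=g_*$ gives $d_{k_0+r}\le g_*2^{-3^r}\le\delta\lambda\,2^{-3^r}$. Finally,
$$
   k_0\le L\big(\chi(t+4\sqrt t)+\sqrt t+3\big)=\psi(t)N_L(D),
$$
which completes the proof.
\end{proof}

\begin{remark}
Consider problems with $\|x_\TLS\|$ below a fixed bound. For small $\delta$ and
$\varepsilon$, parts 3 and 4 give $\|x_k-x_\TLS\|\le\varepsilon$ after
$$
   (1+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}
   +\log_3\log(1/\varepsilon)+O(1)
$$
trials, where $o(1)$ refers to $\delta\to0$. The corresponding count from
Theorem~\ref{thm:FF} is of order $\delta^{-1}\log(1/\varepsilon)$.
\end{remark}

\subsection{Optimality}\label{sec:opt}

A \emph{query method} is a deterministic procedure that may perform arbitrary
computations, but learns about the data only through queries of two kinds. Each
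query contains at most $p$ vectors $g\in\R^{n+1}$, and may depend on all previous
answers.
\begin{itemize}
\item A \emph{product query} returns the vectors $Mg$.
\item A \emph{solve query} also contains a shift $z\in\R$. It reports whether
$M-zI$ is positive definite and, in either case, returns a solution of
$(M-zI)y=g$ for each $g$. If $M-zI$ is singular, it may return a nonzero null
vector instead.
\end{itemize}
This model includes the iteration of \cite{FF}, Rayleigh quotient iteration,
bisection based on definiteness tests, and polynomial or rational Krylov methods
with real poles. With $p=2$ it also covers solves with $A^TA-zI$, when this
matrix and $M-zI$ are nonsingular. Our algorithm is a query method with $p=1$. It
uses one query for $x_\LS$ and one per trial, because $\theta_+$ and $\rho_+$ can
be computed from $My_+=zy_++\alpha y$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $K_2>0$ with the following property. Let
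$k\ge L\ge1$ and $m>n\ge(p+1)(k+1)$. For every query method that makes at most
$k$ queries, there are a well posed TLS problem with $C$ of full column rank and
$1+\|x_\TLS\|^2\le\ee^L$, and correct answers to the queries, for which the
output $x$ satisfies
$$
   \frac{\eta(x)^2}{\sigma_{n+1}^2}-1\ge
   \bigg(K_2\,\frac Lk\sqrt{1+\log\frac kL}\,\bigg)^{k}.
$$
\end{theorem}

The proof is in Appendix~\ref{app}. The method may know $k$ and $L$ in advance.
As in Theorem~\ref{thm:main}, no restriction is placed on $\sigma_1$.

\begin{corollary}
Consider the solvable TLS problems of all dimensions for which $C$ has full
column rank and \eqref{eq:L} holds, and fix $p$. The least number of queries with
which a query method can guarantee
$\eta(x)^2\le(1+\ee^{-T})\sigma_{n+1}^2$ on all of them is
$$
   (1+o(1))\,\frac{T}{\log(T/L)}\qquad\text{as } T/L\to\infty ,
$$
uniformly in $L\ge1$. Algorithm GN-TLS with adaptive shifts attains this
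asymptotic count.
\end{corollary}

\begin{proof}
The upper bound is part 2 of Theorem~\ref{thm:main}. Suppose that $k$ queries
suffice, and put $u=\max\{k,\lceil L\rceil\}/L$. Theorem~\ref{thm:lower} gives
$u\log(u/K_2)\ge T/L$. Hence $u\ge(1-o(1))(T/L)/\log(T/L)$. In particular $u>2$
for large $T/L$, and then $k=Lu$.
\end{proof}

\section{Conclusions}

With adaptive shifts, the Gauss--Newton iteration for solvable TLS problems of
full column rank keeps its global convergence and its monotone backward error.
The linear, gap-dependent estimate of that error becomes a superlinear estimate
that depends on the data only through $L$, and the iterates converge with
R-order at least three. The method also encloses $\sigma_{n+1}^2$ at every stage,
which provides a certified stopping test. In large dimension, the $k$th root of
its worst-case error is optimal up to an absolute factor among deterministic
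query methods.

We made no attempt to optimize $K_1$ and $K_2$, and our proofs leave them far
apart. The lower bound does not cover randomized methods, complex shifts, or
methods that use further information such as determinants. Rounding errors,
inexact solves and practical performance have not been examined here.

\appendix

\section{A game on rank-one families}\label{app}

We prove Theorem~\ref{thm:lower} by answering the queries in such a way that a
one-parameter family of matrices remains compatible with all answers. Apart from
the symbols in that theorem, the notation is local to this appendix. In
particular, $\lambda$ is now a variable.

A \emph{frame} $(\KK,H,r)$ consists of a subspace $\KK\subseteq\R^{n+1}$
containing $e_{n+1}$, a symmetric operator $H$ on $\KK$, and a nonzero vector
$r\in\KK$. A number $\lambda$ is \emph{$S$-admissible} for the frame if, for some
$\tau\in\R$, it is the smallest eigenvalue of $H+\tau rr^T$ and has an
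eigenvector $v$ with $\|v\|^2\le S(e_{n+1}^Tv)^2$. It is \emph{admissible} if
this holds for some $S$. If $\xi$ is admissible, then
\begin{equation}\label{eq:form}
   y^THy\ge\xi\|y\|^2\qquad\text{for all } y\in\KK\cap r^\perp .
\end{equation}

Fix an admissible $\lambda_0$, and let $H_0=H+\tau_0rr^T$ have smallest
eigenvalue $\lambda_0$. Choose a unit vector $u\perp\KK$ and a number $\beta>0$.
We define two frames on $\KK'=\KK\oplus\mathrm{span}(u)$, the \emph{solve
extension} with shift $z$ and the \emph{product extension}:
\begin{align*}
   H'&=H_0\oplus z, & r'&=r+\beta u && \text{(solve)},\\
   H'&=(H_0\oplus0)+\beta(ru^T+ur^T), & r'&=u && \text{(product)}.
\end{align*}
In both cases
\begin{equation}\label{eq:keep}
   y\in\KK\cap r^\perp\quad\Longrightarrow\quad y\perp r'
   \ \text{ and }\ H'y=Hy .
\end{equation}
We say that an extension \emph{costs at most $c$ at $\lambda$} if, whenever
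$\lambda$ is $S$-admissible for the old frame, it is $(1+c)S$-admissible for the
new one.

\begin{lemma}\label{lem:extend}
\begin{enumerate}
\item Let $J\subset(-\infty,\lambda_0)$ be compact and let $c>0$. For a suitable
$\beta$, the product extension costs at most $c$ at every point of $J$. The same
holds for the solve extension if $z>\lambda_0$.
\item Let $t=\lambda_0-z>0$, let $\xi>\lambda_0$ be admissible, and let
$0<D\le\xi-\lambda_0$. For a suitable $\beta$, the solve extension costs at most
$12(\lambda_0-\lambda)^2/(Dt)$ at every $\lambda$ with
$D\le\lambda_0-\lambda\le t/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda<\lambda_0$ put $q=(H_0-\lambda I)^{-1}r$ and $W=r^Tq>0$. Every
eigenvector of $H+\tau rr^T$ for the eigenvalue $\lambda$ is a multiple of $q$.
Suppose that $\lambda$ is the smallest eigenvalue of some $H'+\tau'r'r'^T$, with
an eigenvector of the form $q+\phi u$. Since $u\perp e_{n+1}$, the cost at
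$\lambda$ is then at most $\phi^2/\|q\|^2$.

For the product extension take $\tau'=\lambda+\beta^2W$. Then
$$
   H'+\tau'r'r'^T-\lambda I=
   \begin{pmatrix}H_0-\lambda I&\beta r\\ \beta r^T&\beta^2W\end{pmatrix}
$$
is positive semidefinite and annihilates $q-u/\beta$. The cost is at most
$1/(\beta^2\|q\|^2)$, which tends to zero uniformly on $J$ as $\beta\to\infty$.

For the solve extension and $\lambda\ne z$, put
$$
   W'=r'^T(H'-\lambda I)^{-1}r'=W+\frac{\beta^2}{z-\lambda} .
$$
If $W'\ne0$ and $\tau'=-1/W'$, then $\lambda$ is an eigenvalue of
$H'+\tau'r'r'^T$ with eigenvector
$(H'-\lambda I)^{-1}r'=q+\beta u/(z-\lambda)$. Provided that it is the smallest
eigenvalue, the cost is at most
\begin{equation}\label{eq:cost}
   \frac{\beta^2}{(z-\lambda)^2\|q\|^2} .
\end{equation}
If $z>\lambda_0$, then $H'-\lambda I$ is positive definite, so $W'>0$ and
$H'-\lambda I-r'r'^T/W'$ is positive semidefinite by the Cauchy--Schwarz
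inequality. Letting $\beta\to0$ in \eqref{eq:cost} completes the proof of part 1.

For part 2, let $s$ be a unit eigenvector of $H_0$ for $\lambda_0$ and put
$\kappa=(s^Tr)^2$. By \eqref{eq:form} we have $\kappa>0$. Decompose
$$
   q=\frac{s^Tr}{\lambda_0-\lambda}\,s+\tilde q,\qquad \tilde q\perp s,\qquad
   V=r^T\tilde q=\tilde q^T(H_0-\lambda I)\tilde q\ge0 .
$$
The vector $y=\tilde q-(V/s^Tr)s$ is orthogonal to $r$, so \eqref{eq:form} gives
$$
   0\le y^T(H_0-\xi I)y\le V-(\xi-\lambda_0)V^2/\kappa .
$$
Thus $V\le\kappa/(\xi-\lambda_0)\le\kappa/D$, and
$W=\kappa/(\lambda_0-\lambda)+V\le2\kappa/D$.

Choose $\beta^2=3\kappa t/D$. Since $t/2\le\lambda-z\le t$, we get
$W'\le-\kappa/D<0$, and hence $\tau'>0$. The second smallest eigenvalue of
$H'+\tau'r'r'^T$ is then at least that of $H'$, which is $\lambda_0>\lambda$.
Therefore $\lambda$ is the smallest eigenvalue. Inserting
$\|q\|^2\ge\kappa/(\lambda_0-\lambda)^2$ and $\lambda-z\ge t/2$ in
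\eqref{eq:cost} gives the stated cost.
\end{proof}

\medskip
{\em Proof of Theorem~\ref{thm:lower}.}
We may assume that the method makes exactly $k$ queries. After it has returned
$x$, we append a solve query with shift $0$ and vector $y(x)$. Put
$$
   k'=k+1,\qquad \mu_0=\frac{L}{10k},\qquad h=\sqrt{\tfrac12\log(1/\mu_0)} .
$$
Since $\mu_0=\ee^{-2h^2}$ and $1\le L\le k$, we have
\begin{equation}\label{eq:params}
   1\le h^2\le k',\qquad h^2\mu_0\le1,\qquad h\mu_0\,\ee^{h^2}\le1 .
\end{equation}

\emph{The invariant.} We maintain a frame, positive numbers $\xi,\Delta,S$ and
$\mu\le\mu_0$, and the interval $\II=[\xi-h\Delta,\xi]\subseteq[1,2]$, with the
following properties.
\begin{itemize}
\item[(a)] Every point of $[\xi-\Delta,\xi]$ is $S$-admissible, and every point
of $\II$ is $(1+h^2\mu)S$-admissible.
\item[(b)] All vectors returned by past solve queries, and all vectors submitted
in past product queries, lie in $\KK\cap r^\perp$. They satisfy the reported
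linear relations with $H$ in place of $M$.
\item[(c)] The shifts reported to give a positive definite matrix lie strictly to
the left of $\II$. All other past shifts lie strictly to its right.
\end{itemize}
By (b) and (c), the past answers are correct for every matrix
\begin{equation}\label{eq:family}
   M=(H+\tau rr^T)\oplus3I\qquad\text{on }\KK\oplus\KK^\perp
\end{equation}
whose smallest eigenvalue lies in $\II$. We start from
$\KK=\mathrm{span}(e_{n+1})$, $H=0$, $r=e_{n+1}$, $\xi=2$, $\Delta=1/h$, $S=1$
and $\mu=\mu_0$.

\emph{Processing a query.} We first enlarge $\KK$ so that it contains the
submitted vectors, and we let $H$ act as $3I$ on the added orthogonal directions.
This preserves (a)--(c). We then pass to the extension of the same kind as the
query. The dimension of $\KK$ grows by at most $p+1$ per query, so the hypothesis
on $n$ leaves room for $u$. There are two cases.

\emph{Case 1: a product query, or a solve query with $z\le\xi-h\Delta/2$.} Take
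$$
   \lambda_0=\xi-\frac\Delta4,\quad \Delta'=\frac{h\mu\Delta}{200},\quad
   \xi'=\lambda_0-\Delta',\quad S'=(1+\mu)S,\quad \mu'=\mu .
$$
Every $\lambda$ in $\II'=[\xi'-h\Delta',\xi']$ satisfies
$\Delta'\le\lambda_0-\lambda\le2h\Delta'\le\Delta/100$. In particular
$\II'\subset[\xi-\Delta,\xi]$, so its points are $S$-admissible for the old
frame. For a product query, (a) follows from part 1 of Lemma~\ref{lem:extend}
with $c=\mu$.

For a solve query we have $t=\lambda_0-z\ge h\Delta/4$, and part 2 of the lemma
applies on $\II'$ with $D=\Delta'$. On $[\xi'-\Delta',\xi']$ the cost is at most
$48\Delta'/t\le\mu$, and on $\II'$ it is at most $48h^2\Delta'/t\le h^2\mu$. This
gives (a). The shift lies to the left of $\II'$, and we report that $M-zI$ is
positive definite.

\emph{Case 2: a solve query with $z>\xi-h\Delta/2$.} Take
$\lambda_0=\xi-h\Delta/2$ and
$$
   \Delta'=\frac\Delta4,\quad \xi'=\xi-\frac{3h\Delta}4,\quad
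   S'=(1+2h^2\mu)S,\quad \mu'=\mu\,\ee^{-h^2/k'} .
$$
Then $\II'=[\xi-h\Delta,\xi']$ is contained in $\II$ and lies to the left of
$\lambda_0<z$. By part 1 of Lemma~\ref{lem:extend} with $c$ small enough, all
points of $\II'$ are $S'$-admissible for the new frame, which gives (a). We
report that $M-zI$ is not positive definite.

In both cases (c) holds, and (b) holds for the earlier queries by
\eqref{eq:keep}. It remains to supply the vectors. For a product query we return
$H'g$, noting that $g\perp r'$. For a solve query, let $\tilde y\in\KK$ solve
$(H_0-zI)\tilde y=g$ if $H_0-zI$ is nonsingular, and let it be a nonzero null
vector of $H_0-zI$ otherwise. We return
$$
   y=\tilde y-\beta^{-1}(r^T\tilde y)\,u .
$$
Then $y\perp r'$ and $(H'-zI)y=(H_0-zI)\tilde y$, so (b) is preserved.

\emph{The final values of $S$ and $\Delta$.} Suppose that Case 2 occurs $F$ times
among the $k'$ queries. Using $1/(1-\ee^{-t})\le1+1/t$ and \eqref{eq:params}, we
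obtain
$$
   \log S\le k'\mu_0+2h^2\mu_0\sum_{i\ge0}\ee^{-ih^2/k'}
   \le\mu_0(3k'+2h^2)\le5k'\mu_0\le L .
$$
At all times $\mu\ge\mu_0\ee^{-Fh^2/k'}$. Hence, again by \eqref{eq:params},
\begin{align*}
   \Delta&\ge\frac{4^{-F}}h\Big(\frac{h\mu_0}{200}\Big)^{k'-F}\ee^{-Fh^2}\\
   &=\frac1h\Big(\frac{h\mu_0}{200}\Big)^{k'}
     \Big(\frac{50}{h\mu_0\ee^{h^2}}\Big)^F
   \ge\frac{\mu_0}{200}\Big(\frac{h\mu_0}{200}\Big)^{k}.
\end{align*}
Now $h\mu_0\ge R_L(k)/15$ and $\mu_0\ge1/(10k)\ge10^{-k}$. Therefore
$\Delta/2\ge(K_2R_L(k))^k$ for an absolute constant $K_2>0$.

\emph{The problem.} By (a), we can choose $M$ in \eqref{eq:family} with smallest
eigenvalue $\xi-\Delta\in[1,2]$ and with a corresponding eigenvector $v$ such
that $\|v\|^2\le\ee^L(e_{n+1}^Tv)^2$. Let $C=(A\mid b)$ be any $m\times(n+1)$
matrix with $C^TC=M$. By \eqref{eq:form}, the Rayleigh quotient of $M$ is at
least $\xi$ on the hyperplane $r^\perp$. So the smallest eigenvalue is simple,
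the TLS problem is well posed, and $1+\|x_\TLS\|^2\le\ee^L$. All answers are
correct for this problem.

The answer to the appended query is $M^{-1}y(x)$. It lies in $r^\perp$, so its
Rayleigh quotient is at least $\xi$. By the first assertion of
Lemma~\ref{lem:step}, that quotient is at most $\eta(x)^2$. We conclude that
$$
   \frac{\eta(x)^2}{\sigma_{n+1}^2}-1\ge\frac{\Delta}{\xi-\Delta}
   \ge\frac\Delta2\ge(K_2R_L(k))^k ,
$$
as claimed. \hfill$\Box$

\end{document}
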